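# Quantum Barter with Vanishing Risk and No Trusted Party

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of barter, classical and quantum, assume that two goods change hands at the same instant. If they travel one at a time, whoever first holds both can leave with both. We show that interference removes this obstacle. Suppose that both agents can test the two goods by coherent projective measurements and that honest operations are noiseless. We construct a protocol with $n$ messages in which honest agents always trade. Against an arbitrary partner, one agent never loses, and the other is left without a valid good with probability at most $(\pi^4/4+o(1))/\ln^2 n$. No third party, prior setup or computational assumption is used. Among protocols that move goods without creating, destroying or encoding them, this total risk is optimal, including the constant. In the same class, classical protocols that always trade have total risk at least 1. We also show that any reallocation of such testable goods among any number of agents can be carried out with arbitrarily small risk to each, even if all the others collude.

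## I. INTRODUCTION

### A. General Remark

Quantum game theory asks whether agents who command quantum systems can reach outcomes that are closed to classical agents. A persistent difficulty is that most quantum games are played through a device which prepares states, applies a final gate and awards payoffs. A classical mediator with comparable authority can often do as well [1]. An economic advantage is most convincing when the agents obtain it by themselves.

Ikeda and Aoki [2] brought this question to the theory of exchange. They quantized the Kiyotaki–Wright economy [3], in which strangers meet in pairs and barter indivisible goods. Each meeting is run by a circuit that swaps the two goods when both consent qubits read 1. They found that an entangled strategy can force a swap on an unwilling agent. They also proved, for a class of strategies, that repeated trading destroys the coherence between different allocations.

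Even the unwilling agent receives something in return, because the swap gate is trusted. In this article we remove that gate. We ask whether two strangers, connected only by a quantum channel, can barter safely. They can, and the resource they need is coherence between allocations.

### B. Delivery as an Economic Problem

An agreement to trade does not settle who delivers first. The usual remedies are installments, repeated dealings and escrow. None is available to strangers who meet once, alone, with indivisible goods. Related obstructions are well known in classical cryptography [4].

For quantum goods, Sattath [5] gave an exchange protocol in which a cheater cannot leave with both assets, although he can lock his partner's asset. The closest work to ours is that of Chung, Lee, Raizes and Thyagarajan [6]. They formalize quantum fair exchange and isolate a requirement called *valid-state preservation*: an honest party must end with a state that passes one of the two verification tests. For unclonable goods, they prove that no efficient protocol completes the trade and meets this requirement with negligible error, even with a trusted classical party. They then construct a protocol with a trusted party that stores the goods and receives trusted preprocessing.

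Their impossibility argument gives an error that is inverse polynomial in the number of rounds. It leaves open whether the error can tend to zero when nobody is trusted. To our knowledge no such protocol was known.

Several earlier ideas enter our construction.

- Interference can reveal an absorber while rarely exposing a particle to it [7, 8, 9]. Our absorber is a strategic agent with quantum memory, who may absorb weakly or only at selected times.
- Mochon [10] showed that weak coin flipping is possible with arbitrarily small bias. Miller [11] and Qiu and Gu [12] showed that its optimal bias is of order $1/\ln^2 n$, the same order that we find for barter. Our proofs do not use these results.
- Processing a state in small portions with the help of a reusable catalyst goes back to [10] and to the transducers of Belovs, Jeffery and Yolcu [13].
- The shift model of an inner function, and the relation between analytic left inverses and Hankel operators, are classical operator theory [14, 15].

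### C. Summary of Our Contribution

The *risk* of an agent is the largest probability with which a dishonest partner can leave her with neither good. Throughout, honest operations are ideal and the goods can be tested coherently. Sec. II A gives the definitions.

Our main result is Theorem II.6, for the circuit built in Sec. II B. It completes the trade with certainty, gives Bob risk zero, and gives Alice a risk that tends to zero with the number of messages. It applies in particular to public-key quantum money with projective verification [16]. Valid-state preservation in the sense of [6] is therefore achievable with any positive error and no trusted party.

In Sec. II D we consider *conservative* protocols, which move goods but do not create, destroy or encode them. Theorem II.9 shows that the least sum of the two risks, for $n$ transfers and a fixed probability $q$ of trade, is

$$
(1+o(1))\left(\frac{\pi\arcsin\sqrt q}{\ln n}\right)^2 .
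$$

The lower bound allows any shared entanglement and any trusted mediator who does not take custody of the goods. If the allocation is measured after every transfer, the sum is at least $q$, whatever the mediator does. No classical mediator without custody can therefore reproduce the advantage.

In Sec. II E we prove that every multilateral reallocation can be made with arbitrarily small risk against arbitrary coalitions.

Our guarantee concerns the possession of a valid good. We do not claim the stronger simulation-based security of [6]: a cheater may disturb, or learn about, properties of a good that its test does not check.

## II. QUANTUM BARTER AS A SELF-ENFORCING EXCHANGE

### A. Recognizable Goods and the Risk of a Trade

A *slot* is a finite-dimensional register with an empty state $|\varnothing\rangle$ and projectors $P_a,P_b$ such that

$$
P_aP_b=0,\qquad P_a|\varnothing\rangle=P_b|\varnothing\rangle=0 .
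$$

The slot *holds* the good $a$ if its state lies in the range of $P_a$, and similarly for $b$. The goods are *recognizable* if both agents can use these projectors as controls of unitary operations.

The commodities of [2] are examples, with $|00\rangle$ as the empty state. Any two states with public projective tests are also examples, once a tag with values $\varnothing,a,b$ is attached.

Alice starts with $a$ and Bob starts with $b$. The goods may be entangled with other systems. A *transfer* is a message that contains slots. Transfers follow a fixed schedule, one at a time, and a missing register is replaced by an empty one. At the end each agent tests her or his slots.

**Definition II.1.** The *success probability* of a protocol is the probability that Alice ends with $b$ and Bob with $a$ when both are honest. Alice's *risk* $\varepsilon_A$ is the supremum, over all strategies of Bob, of the probability that an honest Alice ends with neither good. Bob's risk $\varepsilon_B$ is defined symmetrically.

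For lower bounds we must say what agents can do to goods, since an agent who can manufacture both has no need to trade.

**Definition II.2.** A protocol is *conservative* if all other slots start empty and every local operation, with its measurements purified, commutes with the number operators $\sum P_a$ and $\sum P_b$ of the slots held by the acting agent. Registers other than slots may start in any joint state. They may be communicated without limit and processed by a trusted mediator who holds no slot. A conservative protocol is *classical* if the holder of each good is measured after every transfer.

When goods are physical objects whose numbers are conserved, every protocol is conservative.

**Proposition II.3.** *A classical protocol with success probability $q$ has $\varepsilon_A+\varepsilon_B\ge q$.*

**Proof.** The allocation changes only at transfers, and a transfer goes in one direction. Its first change therefore leaves one agent with both goods. Let $p_A$ and $p_B$ be the probabilities that Alice and Bob, respectively, hold both goods at some time in an honest run. Then $p_A+p_B\ge q$.

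Since the holdings are measured anyway, Bob can inspect his own without altering the run. He keeps both goods as soon as he has them, which gives $\varepsilon_A\ge p_B$. Likewise $\varepsilon_B\ge p_A$. ∎

### B. Quantum Circuit for Barter

Each agent keeps a good in a slot called the *store*. Bob follows one rule. When a slot arrives, he applies

$$
V=\mathrm{SWAP}\cdot R+(1-R),\qquad R=P_a\otimes P_b+P_b\otimes P_a, \tag{1}
$$

to that slot and his store, and sends the slot back. In words, he sells $b$ for $a$ and also gives refunds. The operator $V$ is unitary and commutes with $P_a+P_b$ on his store. Hence he holds a good at all times, whatever he is sent.

Alice has a private *label* register. For a projector $Q$ on this register, a *call on $Q$* consists of three actions.

1. Controlled on $Q$, she swaps her store with a fresh empty slot. She sends that slot to Bob.
2. When it returns, she repeats the controlled swap and sets the slot aside.
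3. She measures $P_a+P_b$ on her store, without distinguishing $a$ from $b$. She gives up if the test fails.

If Bob is honest, the slot ends empty and the test passes. The call then acts as

$$
Q\otimes X+(1-Q)\otimes 1, \tag{2}
$$

where $X$ swaps the two stores. Note that $X^2=1$.

If Bob is dishonest, we purify his strategy. Let $\mathcal W$ be the space of all registers except the label, restricted to states in which Alice's store holds a good. On the branch where her test passes, the $t$-th call acts as

$$
Q\otimes T_t+(1-Q)\otimes J_t, \tag{3}
$$

where $T_t$ is a contraction on $\mathcal W$. The operator $J_t$ is an isometry on $\mathcal W$, because her store is untouched when the label is outside $Q$. We will use nothing about Bob except (3).

It remains to specify Alice's operations on the label. Fix $\kappa>0$, an angle $\vartheta\in(0,\pi/2]$ and an integer $N\ge1$. Put

$$
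h=\cosh\frac{\pi\kappa}{2},\qquad r=\tanh\frac{\vartheta}{\kappa},
$$

and define on the unit disk

$$
\Psi(z)=\begin{pmatrix}C(z)\\ S(z)\end{pmatrix}
=\frac1{\sqrt h}\begin{pmatrix}\cos(\kappa\operatorname{artanh}z)\\ \sin(\kappa\operatorname{artanh}z)\end{pmatrix}
=\sum_{k\ge0}\psi_kz^k,\qquad \psi_k\in\mathbb C^2 . \tag{4}
$$

The function $\operatorname{artanh}$ maps the disk onto the strip $|\operatorname{Im}w|<\pi/4$, and $|\cos u|^2+|\sin u|^2=\cosh(2\operatorname{Im}u)$. Consequently

$$
|C(z)|^2+|S(z)|^2\le1,\qquad C(z)^2+S(z)^2=\frac1h, \tag{5}
$$

and the inequality becomes an equality on the unit circle, apart from $z=\pm1$.

Consider the tails

$$
e_k=(\psi_k,\psi_{k+1},\dots)\in\ell^2(\mathbb C^2),\qquad k\ge0 .
$$

The numbers $\langle e_0,e_k\rangle$ are Fourier coefficients of $\|\Psi\|^2$ on the circle, where this function equals 1. Thus $e_0$ is a unit vector orthogonal to

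$$
\mathcal H=\overline{\operatorname{span}}\{e_k:k\ge1\}.
$$

Since $C$ is even and $S$ is odd, $e_k\perp e_l$ whenever $k-l$ is odd. This gives an orthogonal decomposition $\mathcal H=\mathcal H_{\rm even}\oplus\mathcal H_{\rm odd}$.

Splitting off the first entry of a sequence defines an isometry

$$
\mathbb Ce_0\oplus\mathcal H\to\mathbb C^2\oplus\mathcal H,\qquad e_k\mapsto(\psi_k,e_{k+1}). \tag{6}
$$

Let $g=\sum_{k\ge1}r^ke_k$. The map (6) sends $e_0+g$ to $(\Psi(r),g/r)$. Hence $1+\|g\|^2\ge\|g\|^2/r^2$, that is,

$$
\|g\|^2\le\frac{r^2}{1-r^2}. \tag{7}
$$

The label space is the orthogonal sum of $\mathcal H$, of $N$ *tickets* $|1\rangle,\dots,|N\rangle$, and of $N$ *exits*. Exit $t$ is a copy of $\mathbb C^2$ with basis $|t,0\rangle,|t,1\rangle$. The initial label is

$$
\sum_{t=1}^N\beta_t|t\rangle+\beta_1g,\qquad \beta_{t+1}=\beta_t/r, \tag{8}
$$

where $\beta_1>0$ normalizes the vector. Let $\gamma=\beta_1^2\|g\|^2$ be its weight on $\mathcal H$. By (7) we have $\gamma/(1-\gamma)\le1/(r^{-2N}-1)$, so

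$$
\gamma\le r^{2N}. \tag{9}
$$

**Alice's schedule.**

1. She makes an opening call on $\mathcal H_{\rm odd}$.
2. For $t=1,\dots,N$, she applies (6) with ticket $|t\rangle$ in the role of $e_0$ and exit $t$ in the role of $\mathbb C^2$. Later tickets and earlier exits are left alone. She then makes a call on $\mathcal H$.
3. She makes a closing call on $\mathcal H_{\rm even}$.

We number the calls $0,\dots,N+1$. They use $2N+4$ transfers.

Only a finite-dimensional part of $\mathcal H$ is ever reached, whatever Bob does. It is spanned by $e_1,\dots,e_N$ and by the even and odd parts of $g$, shifted at most $N$ times. The label therefore needs dimension $O(N)$. Each step is an isometry on the subspace reachable at that time, so it extends to a unitary on this finite register.

**Lemma II.4.** *Suppose every call acts as (2) for a unitary $X$ with $X^2=1$, and the registers other than the label start in the state $\omega$. Then the final state is*

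$$
\lambda_0\otimes\omega+\lambda_1\otimes X\omega,
$$

*where $\lambda_0,\lambda_1$ do not depend on $X$ or $\omega$, and $\|\lambda_0\|\le\cos\vartheta$.*

**Proof.** Put $G=\sum_{k\ge1}r^ke_k\otimes X^k\omega$. We claim that the $\mathcal H$ component before step $t$ is $\beta_tG$. The opening call makes this true for $t=1$.

If it holds for $t$, the input to (6), including the ticket, is $\beta_t\sum_{k\ge0}r^ke_k\otimes X^k\omega$. Exit $t$ receives

$$
\beta_t\sum_{k\ge0}r^k\psi_k\otimes X^k\omega
=\frac{\beta_t}{\sqrt h}\Big(\cos\vartheta\,|t,0\rangle\otimes\omega+\sin\vartheta\,|t,1\rangle\otimes X\omega\Big).
$$

The part remaining in $\mathcal H$ is $\beta_t\sum_{k\ge0}r^ke_{k+1}\otimes X^k\omega$. The call turns it into $\beta_tG/r=\beta_{t+1}G$, which proves the claim.

The closing call maps $G$ to $g\otimes X\omega$. Hence the final state has the stated form with $\lambda_0=h^{-1/2}\cos\vartheta\sum_t\beta_t|t,0\rangle$. ∎

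### C. Emergence of Safety from Interference

Before treating a general partner, consider one who simply takes whatever is offered, so that $T_t=0$. Each ticket then leaves through its exit with amplitude $\psi_0=(h^{-1/2},0)$. Only a fraction $1-1/h$ of its weight is ever offered to him, and this is small when $\kappa$ is small.

An honest partner instead returns the amplitudes of earlier tickets. For $\vartheta=\pi/2$ they cancel the amplitude of $|t,0\rangle$ exactly, and the trade goes through.

A general partner can mix these behaviors and keep quantum records. The identity $\cos^2+\sin^2=1$ handles all such strategies at once. We use the matrix form of von Neumann's inequality, a consequence of the unitary dilation theorem [14]: if $Z$ is a contraction on a Hilbert space and $F$ is a matrix-valued function analytic near the closed unit disk, then $\|F(Z)\|\le\max_{|z|\le1}\|F(z)\|$.

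**Lemma II.5.** *Suppose the calls act as (3), with arbitrary contractions $T_t$ and isometries $J_t$ on a Hilbert space $\mathcal W$. For every initial unit vector $\omega\in\mathcal W$, the final vector has squared norm at least $h^{-2}-3r^N$.*

**Proof.** Just before step $t$, the vector attached to ticket $t$ is

$$
v_t=\beta_tJ_{t-1}\cdots J_0\,\omega .
$$

Thus $v=(v_1,\dots,v_N)\in\mathcal W^N$ has $\|v\|^2=1-\gamma$. Let $y$ be the $\mathcal H$ component after the opening call, so that $\|y\|^2\le\gamma$.

Let $o$ be the list of vectors delivered to the exits. Exits are mutually orthogonal, and after delivery they undergo only isometries. The final squared norm is therefore at least $\|o\|^2$.

The list $o$ depends linearly and contractively on $(v,y)$. Write $o=o'+o''$, where $o'$ is the contribution of $v$ and $o''$ is that of $y$. Then $\|o''\|\le\sqrt\gamma$.

To compute $o'$, collect the whole attack into one operator on $\mathcal W^N$:

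$$
Z(u_1,\dots,u_N)=(0,T_1u_1,\dots,T_{N-1}u_{N-1}).
$$

This is a nilpotent contraction. When $y=0$, the input to (6) at step $t$ is

$$
\sum_{k\ge0}e_k\otimes(Z^kv)_t .
$$

Indeed, this holds for $t=1$. Step $t$ and the following call turn the $\mathcal H$ part of the $k$-th term into $e_{k+1}\otimes T_t(Z^kv)_t=e_{k+1}\otimes(Z^{k+1}v)_{t+1}$, and the next ticket supplies the term $k=0$.

Exit $t$ therefore receives $\sum_k\psi_k\otimes(Z^kv)_t$. In other words,

$$
o'=\big(C(Z)v,\ S(Z)v\big).
$$

The row operator $\big(C(Z)\ \ S(Z)\big)$ is a contraction. To see this, apply von Neumann's inequality and (5) to $F(z)=(C(sz)\ \ S(sz))$ and let $s\uparrow1$. The limit is harmless because $Z$ is nilpotent.

By the identity in (5), this row operator maps $o'$ to

$$
\big(C(Z)^2+S(Z)^2\big)v=v/h .
$$

Hence $\|o'\|\ge\sqrt{1-\gamma}/h$. Since $\|o'\|\le1$, we obtain

$$
\|o\|^2\ge\|o'\|^2-2\|o''\|\ge\frac{1-\gamma}{h^2}-2\sqrt\gamma\ge\frac1{h^2}-3\sqrt\gamma .
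$$

The bound (9) completes the proof. ∎

We can now state our main result.

**Theorem II.6.** *Let $a,b$ be recognizable goods. For all $\kappa>0$, $\vartheta\in(0,\pi/2]$ and $N\ge1$, the protocol of Sec. II B is conservative, uses $2N+4$ transfers and has success probability at least $\sin^2\vartheta$. Against arbitrary strategies,*

$$
\varepsilon_B=0,\qquad
\varepsilon_A\le\tanh^2\frac{\pi\kappa}{2}+3\tanh^N\frac{\vartheta}{\kappa}. \tag{10}
$$

*For fixed $\vartheta$ and at most $n$ transfers, the parameters can be chosen so that $\varepsilon_A\le(1+o(1))(\pi\vartheta/\ln n)^2$. For $\vartheta=\pi/2$, honest agents swap their goods exactly.*

**Proof.** The protocol acts on slots only by tests and controlled swaps, so it is conservative. The statements about honest agents follow from Lemma II.4, since $X\omega\perp\omega$. Bob's risk is zero by (1).

The squared norm in Lemma II.5 is the probability that all of Alice's tests pass. This gives (10), because $1-h^{-2}=\tanh^2(\pi\kappa/2)$.

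For the asymptotic bound take

$$
N=\lfloor n/2\rfloor-2,\qquad r=1-\frac{\ln N}{N},\qquad \kappa=\frac{\vartheta}{\operatorname{artanh}r}.
$$

Then $r^N\le1/N$ and $\kappa=(2+o(1))\vartheta/\ln n$. ∎

The theorem has a direct consequence for incentives.

**Corollary II.7.** *Suppose that no agent can create goods and that payoffs depend only on final holdings. Suppose each agent likes the other's good at least as much as her own or nothing, and values the pair by $\Delta>0$ more than the other's good alone. In the protocol with $\vartheta=\pi/2$, no deviation gains more than $\Delta\varepsilon_A$. In every classical protocol that always trades, some agent can gain at least $\Delta/2$.*

**Proof.** A deviator exceeds the honest payoff only by ending with both goods, which leaves the partner with none. This proves the first claim. For the second, one of the probabilities $p_A,p_B$ in Proposition II.3 is at least $1/2$. The corresponding deviation gains $\Delta$ with that probability and otherwise completes the trade. ∎

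### D. Superposed Deadlines and the Optimal Risk

We now show that Theorem II.6 cannot be improved within conservative protocols. The cheater uses a simple rule. He counts the occasions on which the two goods are in the same hands, and quits when a deadline is reached. The deadline is in superposition.

Fix a conservative protocol with $n$ transfers and put $\varepsilon=\varepsilon_A+\varepsilon_B$. Purify the initial state, the agents and the mediator. Between transfers the evolution is then a unitary that preserves each agent's holdings.

Let $E_t$ project onto the event that the receiver of transfer $t$ holds both goods just after it. This is also the event that the sender holds none. Either agent can therefore use $E_t$ as a control.

Insert the operator $1-E_t+zE_t$ after each transfer, and call the resulting final vector

$$
\Phi(z)=\sum_{k=0}^n\Phi_kz^k .
$$

We set $\Phi_k=0$ for $k>n$. The vector $\Phi(1)$ is the honest final state. In $\Phi(0)$ the allocation is the initial one, since its first change would trigger some $E_t$. For $0\le x\le1$ all factors are contractions, and changing them one at a time gives

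$$
\|\Phi(x)\|\le1,\qquad\|\Phi(1)-\Phi(x)\|\le n(1-x). \tag{11}
$$

**Lemma II.8.** *For $0\le x<1$ we have $\|\Phi(x)\|^2\ge1-\varepsilon$. For $0\le s<x<1$ and $d=\operatorname{artanh}x-\operatorname{artanh}s$,*

$$
\|\Phi(x)-\Phi(s)\|\le\sqrt\varepsilon\,\Big(1+\frac{2d}{\pi}\Big). \tag{12}
$$

**Proof.** The cheater prepares a counter in a unit vector $\sum_{j\ge0}f_j|j\rangle$ and follows the protocol. After transfer $t$ he lowers the counter by one, controlled on $E_t$, and measures whether it is negative. If it is, the counter has *expired*. He then keeps what he has and sends only empty slots.

Until expiry the process is the same whether Alice or Bob holds the counter. If Bob holds it and it expires at a transfer to Bob, Alice is left with nothing. That event therefore has probability at most $\varepsilon_A$. Similarly, expiry at a transfer to Alice has probability at most $\varepsilon_B$. The total probability of expiry is at most $\varepsilon$.

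If the measurements of the counter were omitted and the protocol ran to its end, the final unit vector would be

$$
\sum_{j,k}f_j\,\Phi_k\otimes|j-k\rangle .
$$

The counter never increases, so the part with $j-k\ge0$ is exactly the unexpired branch. The squared norm of the remaining part is the probability of expiry. For every $f\in\ell^2$ we conclude that

$$
\sum_{l\ge0}\Big\|\sum_{j\ge0}f_j\Phi_{j+l+1}\Big\|^2\le\varepsilon\|f\|^2 . \tag{13}
$$

Only the entries with $j<n$ occur on the left, so a finite counter suffices to establish (13).

For $f_j=\sqrt{1-x^2}\,x^j$, the unexpired branch is $\Phi(x)\otimes f$. This proves the first claim.

For the second, let $f_j$ be the Taylor coefficients of $[(1-xz)(1-sz)]^{-1/2}$. Then $\sum_{j+l=k-1}f_jf_l=(x^k-s^k)/(x-s)$, so

$$
\Phi(x)-\Phi(s)=(x-s)\sum_lf_l\sum_jf_j\Phi_{j+l+1}.
$$

By the Cauchy–Schwarz inequality and (13), its norm is at most $\sqrt\varepsilon\,(x-s)\|f\|^2$.

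Put $\rho=(x-s)/(1-xs)=\tanh d$. Parseval's identity and the substitution $z=(\zeta+s)/(1+s\zeta)$ give

$$
\begin{aligned}
(x-s)\|f\|^2
&=\frac1{2\pi}\int_{|z|=1}\frac{(x-s)\,|dz|}{|1-xz|\,|1-sz|}
=\frac{\rho}{2\pi}\int_{|\zeta|=1}\frac{|d\zeta|}{|1-\rho\zeta|}\\
&=\rho\sum_{j\ge0}\binom{2j}{j}^2\frac{\rho^{2j}}{16^j}
\le1+\sum_{j\ge1}\frac{\rho^{2j}}{\pi j}
=1+\frac2\pi\ln\cosh d .
\end{aligned}
$$

Here we used $\binom{2j}{j}\le4^j/\sqrt{\pi j}$. Since $\ln\cosh d\le d$, this proves (12). ∎

**Theorem II.9.** *Fix $q\in(0,1]$. Let $\varepsilon^*(n,q)$ be the infimum of $\varepsilon_A+\varepsilon_B$ over conservative protocols for two recognizable goods with at most $n$ transfers and success probability at least $q$. Then*

$$
\lim_{n\to\infty}\varepsilon^*(n,q)\,\ln^2n=\big(\pi\arcsin\sqrt q\big)^2 .
$$

*For $q=1$ the limit is $\pi^4/4$.*

**Proof.** Put $\vartheta=\arcsin\sqrt q$. The upper bound is Theorem II.6. For the lower bound we may assume $\varepsilon\le25/\ln^2n$, because $\pi^4/4<25$.

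We measure angles using the real part of the inner product. The vector $\Phi(0)$ has the initial allocation, while the component of $\Phi(1)$ with that allocation has norm at most $\cos\vartheta$. The angle between them is therefore at least $\vartheta$.

Set

$$
\Lambda=\tfrac12\ln(2n\ln n),\qquad p=\lceil\sqrt{\ln n}\,\rceil,\qquad x_i=\tanh(i\Lambda/p),
$$

and consider the polygon with vertices $\Phi(x_0),\dots,\Phi(x_p),\Phi(1)$. By (12), each of its first $p$ edges has length at most

$$
\sqrt\varepsilon\,\Big(1+\frac{2\Lambda}{\pi p}\Big)=o(1).
$$

Since $1-x_p\le2e^{-2\Lambda}=1/(n\ln n)$, the last edge has length at most $1/\ln n$ by (11).

All vertices have squared norm at least $1-\varepsilon$. Vectors $u,v$ at angle $\alpha$ satisfy $\|u-v\|^2\ge4\|u\|\|v\|\sin^2(\alpha/2)$. Hence the angle subtended by each edge is at most $1+o(1)$ times its length, uniformly over the edges. The triangle inequality for angles yields

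$$
\vartheta\le(1+o(1))\left[\sqrt\varepsilon\,\Big(p+\frac{2\Lambda}{\pi}\Big)+\frac1{\ln n}\right]
=\frac{\sqrt\varepsilon\,\ln n}{\pi}+o(1).
$$

This completes the proof. ∎

The attacks need only a counter of $O(\log n)$ qubits in addition to the honest program. The list of counter states depends on $n$ and not on the protocol.

### E. Coalitions and Multilateral Deals

With three or more agents, an honest agent must allow for the possibility that all the others act together. The basic example is the allocation $|231\rangle$ of [2], where Alice wants good 1, Bob wants good 2 and Charlie wants good 3. No pair has a double coincidence of wants, but a cyclic trade satisfies everyone. Such a cycle carries no more risk than a bilateral trade.

**Proposition II.10.** *Let $a_1,\dots,a_m$ be recognizable goods with mutually orthogonal tests. Suppose agent $i$ owns $a_i$ and wants $a_{i-1}$, where $a_0=a_m$. The cyclic trade can be completed with certainty in $2(m-1)(N+2)$ transfers. Against any coalition, agent 1 ends with neither $a_1$ nor $a_m$ with probability at most the bound (10) for $\vartheta=\pi/2$. Every other honest agent $i$ always ends with $a_i$ or $a_{i-1}$.*

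**Proof.** Agent 1 follows Alice's schedule. In each call the slot travels along $1\to2\to\dots\to m\to\dots\to2\to1$. Whenever agent $i\ge2$ receives it, he applies (1) for the pair $a_i,a_{i-1}$.

From the initial allocation, a slot containing $a_1$ triggers all the sales on the way out, and $a_m$ returns untouched. From the traded allocation, a slot containing $a_m$ reaches agent $m$ untouched and then triggers all the refunds. An empty slot triggers nothing.

An honest call thus has the form (2), where $X$ is an involution exchanging the two allocations. Against a coalition it has the form (3). Lemmas II.4 and II.5 apply, and (1) protects the other agents. ∎

In a general deal an agent gives and takes several goods, and a partial delivery may be worthless to her. Consider $m$ agents and finitely many goods. Each good has a giver and a different taker, both of whom can test it coherently. Each of the two keeps a slot for it, and initially the taker's slot is empty.

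An agent is *whole* if she holds all the goods she is to give, or all the goods she is to take. This is a projective test on her own slots.

**Theorem II.11.** *For every such deal and every $\varepsilon>0$, there is a finite protocol over pairwise quantum channels, with no trusted party or setup, that has the following properties. If all agents are honest, the deal is completed exactly. An honest agent ends whole with probability at least $1-\varepsilon$, whatever the others jointly do.*

**Proof.** Let $X$ swap the two slots of every good. Let $\Omega$ be the span of the valid initial states and their images under $X$. Every agent is whole on $\Omega$.

A *routine* is a protocol in which each agent has a control qubit and fresh workspace. When all are honest, we require it to act coherently as

$$
|c\rangle^{\otimes m}\otimes\omega\mapsto|c\rangle^{\otimes m}\otimes X^c\omega
\qquad(c\in\{0,1\},\ \omega\in\Omega)
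$$

and to restore the workspace. Control qubits are used only as controls.

A routine is *quiet* for an agent if she makes no measurement and does not touch her slots when her control is 0. It is *$\varepsilon$-safe* for her if, from any state in which she is whole and against any behavior of the others, she passes all her tests and ends whole with probability at least $1-\varepsilon$.

We prove by induction on $j$ that for every $\varepsilon>0$ there is a routine that is $\varepsilon$-safe for agents $1,\dots,j$ and quiet for the rest.

For $j=0$, each giver sends a fresh empty slot to the taker, who returns it. The giver swaps it with her own slot before sending and after receiving. The taker swaps it with his slot in between. Every swap is controlled by the acting agent's qubit. This routine is quiet for everyone.

For the inductive step, take $\vartheta=\pi/2$ and choose $\kappa,N$ so that the bound (10) is at most $\varepsilon$. Let $\mathcal R$ be a routine that is $\varepsilon/(N+2)$-safe for agents $1,\dots,j-1$ and quiet for the rest.

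Agent $j$ runs Alice's schedule if her control is 1. If it is 0, her label rests in an additional state outside all the call projectors. A call on $Q$ is made as follows.

1. Agent $j$ coherently writes the bit "the label lies in $Q$" into $m$ fresh qubits. She keeps one and sends one to each other agent.
2. Each agent computes the AND of this bit and her own control into a fresh qubit. The agents run $\mathcal R$ with these qubits as controls and with fresh workspace.
3. They uncompute the ANDs and return the distributed qubits, which agent $j$ uncomputes.
4. Agents $1,\dots,j$ test that they are whole.

Suppose all agents are honest. If the controls are 1, each call acts as (2), and Lemma II.4 gives the final state $\lambda_1\otimes X\omega$ for a fixed unit vector $\lambda_1$. Agent $j$ resets her label by a unitary controlled on her qubit. If the controls are 0, every run of $\mathcal R$ acts as the identity. We have therefore constructed a routine.

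It is quiet for each agent $i>j$, because all her inner controls are 0 when her outer control is 0.

It is $\varepsilon$-safe for each agent $i<j$. If she has passed her tests so far, she begins the next run of $\mathcal R$ whole, and a union bound over the $N+2$ runs applies.

For agent $j$, purify the behavior of all the others and treat the two values of her control separately. If it is 0, her slots are never touched. If it is 1, each call has the form (3) on the space where she is whole, because $\mathcal R$ is quiet for her. Lemma II.5 shows that she is $\varepsilon$-safe.

This completes the induction. The theorem follows by taking $j=m$ and setting all controls to 1. ∎

Each level of the induction can increase the number of rounds exponentially. Theorem II.11 establishes feasibility, and we make no claim that its round count is optimal.

## III. CONCLUSION AND DISCUSSION

In Secs. II B and II C we replaced the trusted swap gate of quantum barter by a protocol that the traders run themselves. For recognizable goods its risk tends to zero. In Sec. II D we found the optimal risk of conservative protocols, including its constant. In Sec. II E we extended feasibility to arbitrary deals and coalitions. Together with Proposition II.3, these results give coherence between allocations an economic function: it can take the place of an escrow agent.

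The price is a large number of rounds. For example, (10) with $\kappa=0.2$ and $\vartheta=\pi/2$ certifies a risk below ten percent after about $4.2\times10^7$ transfers. Theorem II.9 shows that the slow decay is unavoidable for conservative protocols.

Several questions remain open.

- Our lower bound does not cover protocols that encrypt a banknote so that an agent cannot tell whether the partner still holds it. For these, the optimal error lies between the inverse-polynomial obstruction of [6] and our $O(1/\ln^2n)$.
- We do not know whether general multilateral deals admit the rate that we obtained for cycles.
- The number of rounds in a meeting is limited by how long the traders can preserve coherence. Goods that tolerate more rounds can be traded with less risk. It would be interesting to learn whether this property, like the storage costs in [2, 3], determines which good becomes money.
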